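\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{tikz}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\child}{child}
\DeclareMathOperator{\key}{key}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\team}{\mathcal{T}}

\begin{document}

\title{Skipping Classes in Trees of $\ell_0$-Minimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

Welper has shown that hard classes of $\ell_0$-minimization problems can be learned from a tree of easier classes. We determine how much of such a curriculum an arbitrary algorithm can leave out.

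Suppose that each class has about $p$ generators, which are $r$-sparse combinations of those of its prerequisites, and that each level of the tree has the null space property of order $\tau$. Then $h$ consecutive levels can be skipped in polynomial time if $r^{h+1} \le \tau$. If $r^{h+1} \ge C\tau$, under the non-uniform exponential time hypothesis, the worst case cost is that of exhaustive search, $p^{\Theta(r^{h+1})}$, even if the student selects her classes adaptively. As a consequence, the known bounds for the depth and size of a curriculum are optimal up to constants. For large $r$, we construct trees in which not a single intermediate class can be omitted.

\end{abstract}

\section{Introduction}

We study how much training is needed to find sparse solutions of linear systems. Given $A \in \real^{m \times n}$ and $b \in \real^m$, the task is
\begin{equation} \label{eq:l0}
  \min_{x \in \real^n} \|x\|_0 \quad \text{subject to} \quad Ax = b.
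\end{equation}
It is $NP$-hard in general \cite{Natarajan, GeJiangYe}. However, $\ell_1$-minimization recovers every $\tau$-sparse solution if $A$ has the \emph{null space property (NSP) of order $\tau$} \cite{FoucartRauhut},
\[
  \|v_S\|_1 < \|v_{\bar S}\|_1 \quad \text{for all } 0 \ne v \in \ker A \text{ and } |S| \le \tau.
\]

Welper \cite{Welper21, Welper23} reaches less sparse solutions with prior knowledge. A \emph{class} consists of the vectors $x = Xz$ with sparse $z$. It is tractable for anyone who knows $X$, provided that $AX$ has the NSP. The matrix $X$ is taught by a tree of classes, in which every column of a node matrix $X_i$ is an $r$-sparse combination of the columns at its children. The student sees only right hand sides and works her way from the leaves to the root. With $\gamma$ children per node, she reaches columns of sparsity $s$ after $\log_r s$ levels and about $s^{\log \gamma / \log r}$ classes.

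Is all of this training necessary? Remark 3.1 of \cite{Welper23} notes that a stronger NSP allows the student to jump one class, and expects longer jumps to become difficult. This is not proven there, and the tree constructed in \cite[Proposition 4.2]{Welper23} does not show it. All matrices of that tree are supported on the rows $\supp(x)$ of one given vector $x$. If $x$ solves \eqref{eq:l0}, the corresponding columns of $A$ are linearly independent. Hence, once the leaves have revealed $\supp(x)$, every other class is solved by a linear system.

In this paper, we find the price of a jump. Assume that the classes have $p$ columns and that all classes on one level jointly have the NSP of order $\tau$. Then the worst case time to skip $h$ consecutive levels is as follows, with the lower bound conditional on the non-uniform exponential time hypothesis (ETH).
\begin{center}
  \begin{tabular}{lll}
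    \toprule
    Length of the jump & Time & \\
    \midrule
    $r^{h+1} \le \tau$ & polynomial & Theorem \ref{th:skip} \\
    $r^{h+1} \ge C \tau$ & $p^{\Theta(r^{h+1})}$ & Theorems \ref{th:skip} and \ref{th:gaps} \\
    \bottomrule
  \end{tabular}
\end{center}
Thus, within a bounded number of levels the cost passes from polynomial to exhaustive search, and afterwards it grows doubly exponentially in $h$. The lower bound holds at all positions of one tree simultaneously, although every class consists of global $\ell_0$-minimizers and every single step of the curriculum requires only linear algebra.

Section \ref{sec:model} describes the model, Section \ref{sec:skip} the algorithm and Section \ref{sec:lower} the lower bounds, including trees in which every intermediate class is indispensable.

\paragraph{Curricula in Other Models}

Benefits of curricula or intermediate labels have been proven for hierarchical concepts \cite{RivestSloan}, parities \cite{AbbeCornacchiaLotfi}, reasoning tasks \cite{Rajaraman1, Rajaraman2} and deep networks \cite{Daniely}. Our question is which parts of a given curriculum are needed by every algorithm. For the model of \cite{Welper23}, we are not aware of any earlier lower bound.

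\paragraph{Hardness of \texorpdfstring{$\ell_0$}{l0}-Minimization}

Without conditions on $A$, finding $k$-sparse solutions takes time $n^{\Omega(k)}$ under standard hypotheses \cite{GupteVaikuntanathan}. Sparse approximation stays hard at coherence $k^{-1+\epsilon}$, unless Unique Games is in $P$ \cite{Civril}. We need the full exponent $\Omega(k)$ together with an NSP of order proportional to $k$. Our encoding of a formula by a few large labels is standard, see e.g.\ \cite{PatrascuWilliams}. The NSP comes from expander matrices \cite{BerindeEtAl}, whose measurements take so few values that they can be guessed. A similar count of syndromes underlies the locally dense codes of \cite{DumerMicciancioSudan}.

\paragraph{Student-Teacher Games}

An adaptive student may attend exactly those classes that she finds difficult, so that it is not enough to hide one hard instance in the tree. We hide one at every position and use an averaging argument that goes back to the student-teacher computations of Kraj\'{\i}\v{c}ek, Pudl\'ak and Sgall \cite{KrajicekPudlakSgall}.

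\subsection{Notations}

The letters $c$ and $C$ denote positive constants, which may differ between formulas and depend at most on the constants in the ETH. Logarithms are to base two, $[p] = \{1, \dots, p\}$, $e_a$ is a unit vector and $\one$ the vector of ones. For a set $J$ of tree nodes, $X_J$ is the concatenation of the matrices $X_j$, $j \in J$. We call $x$ an \emph{$\ell_0$-minimizer} if it solves \eqref{eq:l0} for $b = Ax$.

\section{Curricula and Students}
\label{sec:model}

\subsection{Learnable Trees}

Throughout, $2 \le r \le \gamma$, $L \ge 2$ and $\tau \ge 1$ are integers and $p \ge \gamma^L$ is a power of two. We use the complete $\gamma$-ary tree of depth $L$ with root $0$. The \emph{height} of a node is its distance from the leaves and a \emph{level} consists of all nodes of one height.

\begin{definition} \label{def:curriculum}
  A \emph{curriculum} is a matrix $A$, together with a matrix $X_i$ of at least $p$ and at most $p^2$ columns for each node $i$, such that
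  \begin{enumerate}[label=(C\arabic*)]
    \item on the leaves, $X_i$ has $1$-sparse columns,
    \item \label{item:C2} on all other nodes, $X_i = X_{\child(i)} W_i$, where $W_i$ has $r$-sparse columns.
  \end{enumerate}
  It is \emph{$\tau$-compatible} if $AX_J$ has the NSP of order $\tau$ for every level $J$.
\end{definition}

The columns at the root have sparsity $s := r^L$. In the notation of \cite{Welper23}, $r = t/\bar t$ is the ratio between the sparsity $t$ of the coefficients $z$ in a class and the sparsity $\bar t$ in its training samples, where $C \log p \le \bar t \le c \sqrt{p}$.

A tree is \emph{learnable} \cite[Definition 3.4]{Welper23} if, in addition, all $X_i$ have full column rank, all $AX_{\child(i)}$ have the NSP of order $\sqrt{2} t$, and there are routines to scale columns and to solve the leaves. Then \cite[Proposition 3.5]{Welper23} recovers $X_0$ from random samples $AX_i z$, with failure probability at most $Cp^{-c}$ per node. Our examples have much stronger properties.

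\begin{definition} \label{def:ideal}
  A curriculum is \emph{ideal} if
  \begin{enumerate}[label=(I\arabic*)]
    \item \label{item:I1} $A$ has $p^{O(1)}$ entries, which are integers of absolute value at most $5$,
    \item \label{item:I2} at height $\ell$, every column of $X_i$ is a $0/1$ vector with exactly $r^\ell$ ones,
    \item \label{item:I3} all matrices $AX_i$ and $AX_{\child(i)}$ have full column rank,
    \item \label{item:I4} every vector $X_i z$ is an $\ell_0$-minimizer.
  \end{enumerate}
\end{definition}

With known leaves, ideal curricula are learnable for every admissible $\bar t$. Indeed, \ref{item:I3} gives the NSP of all orders for siblings and a solver for the leaves, and \ref{item:I2} determines the scaling.

\subsection{Students}

\begin{definition} \label{def:student}
  A \emph{student} is a randomized algorithm that receives $A$, the shape of the tree, the leaf matrices and $AX_0$. At any time she may \emph{attend} a class $i$ of her choice, and then receives $AX_i$. She \emph{passes} if she returns a matrix $\tilde X$ with $s$-sparse columns and $A \tilde X = AX_0$.
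\end{definition}

Passing is a modest goal. It is achieved by anyone who recovers $X_0$, and by anyone who can solve \eqref{eq:l0} on the root class.

\begin{remark} \label{remark:samples}
  A student who knows $AX_i$ can generate as many samples $AX_i z$ as she likes. Hence, our lower bounds also apply to the random training data of \cite{Welper23}. Conversely, if $AX_i$ has full column rank, sparse factorization \cite{SpielmanWangWright} recovers it from these data up to scaling and permutation. This is \cite[Theorem 2.3]{Welper23} with $(I, AX_i)$ in place of $(A, X)$.
\end{remark}

\section{Skipping Classes}
\label{sec:skip}

The student in \cite{Welper23} first solves her training problems and then factorizes the solutions. If she factorizes first, as in Remark \ref{remark:samples}, she only has to solve for single columns. These are sparser than the samples, so that she can reach them from further below.

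\begin{algorithm}
  \begin{algorithmic}
    \Function{SkipTrain}{$h$}
      \State Let $J$ be the set of leaves, $\tilde X_J = X_J$ and $\ell' = 0$.
      \For{$\ell = h+1, 2(h+1), \dots$ below $L$, and finally $\ell = L$}
        \For{all nodes $i$ of height $\ell$ and all columns $b$ of $AX_i$}
          \State Find an $r^{\ell - \ell'}$-sparse $w$ with $A \tilde X_J w = b$.
          \State Append the column $\tilde X_J w$ to $\tilde X_i$.
        \EndFor
        \State Let $J$ be the level of height $\ell$ and $\ell' = \ell$.
      \EndFor
      \State \Return $\tilde X_0$
    \EndFunction
  \end{algorithmic}
  \caption{Training that skips $h$ levels at a time.}
  \label{alg:skip}
\end{algorithm}

\begin{theorem} \label{th:skip}
  Let $0 \le h < L$. Algorithm \ref{alg:skip} attends only classes whose height is a multiple of $h+1$.
  \begin{enumerate}
    \item If $w$ is found by exhaustive search, it passes on every curriculum and solves $p^{O(r^{h+1})}$ linear systems.
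    \item If the curriculum is $\tau$-compatible with $r^{h+1} \le \tau$ and $w$ is found by $\ell_1$-minimization, it returns $X_0$ and solves at most $2p^3$ linear programs.
  \end{enumerate}
\end{theorem}

The short proof is in Appendix \ref{appendix:skip}. Next, we show that neither part can be improved, except for constants.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Results}

A \emph{formula of size $N$} is a 3SAT instance with at most $N$ variables and at most $N$ clauses. We use the exponential time hypothesis in the following non-uniform form.
\begin{enumerate}[label=(ETH), leftmargin=*]
  \item There are $\delta > 0$ and $N_0$ such that for $N \ge N_0$ no Boolean circuit with at most $2^{\delta N}$ gates decides the satisfiability of formulas of size $N$.
\end{enumerate}
By the sparsification lemma \cite{ImpagliazzoPaturiZane}, the bound on the number of clauses is no restriction.

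\begin{definition} \label{def:requires}
  On a given curriculum, \emph{passing in time $T$ requires} some action if every student whose program has at most $\log p$ bits has probability less than $1/p$ to pass within $T$ steps without this action.
\end{definition}

Programs and steps refer to a fixed universal machine. Hence, every fixed algorithm is covered once $p$ is large, and the hard curricula below do not depend on the student.

For a node $i$ of height greater than $h$, the \emph{$h$-gap below $i$} is the set of its descendants at distance $1, \dots, h$.

\begin{theorem} \label{th:gaps}
  Assume (ETH). There are $c, C > 0$ such that for
  \[
    1 \le h < L, \qquad r^{h+1} \ge C \tau
  \]
  there is an ideal, $\tau$-compatible curriculum on which passing in time $p^{c r^{h+1}}$ requires attending at least one class in every $h$-gap. If $\gamma = r$, all its matrices $X_i$ have exactly $p$ columns.
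\end{theorem}

For fixed $r$, Theorem \ref{th:skip} shows that a bounded number of levels can always be skipped in polynomial time, with an exponent that grows with $r$. If the student cannot afford this exponent, she may be unable to skip anything.

\begin{theorem} \label{th:single}
  Assume (ETH). There are $c, C > 0$ such that for $\gamma = r \ge C$ there is an ideal curriculum, with $rp$ columns per node, on which passing in time $p^{cr}$ requires attending every class other than the leaves and the root.
\end{theorem}

The exceptions are unavoidable because the leaves and $AX_0$ are part of the input. Both theorems are proven in Appendices \ref{appendix:puzzle}--\ref{appendix:theorems}.

\subsection{Cost}

The theorems determine how many classes and levels are needed.

\begin{corollary} \label{cor:cost}
  Assume (ETH).
  \begin{enumerate}
    \item For fixed $r \le \gamma$ and $\alpha > 0$ there is $c' > 0$ with the following property. For all large $L$ and all $p$ as above, there is an ideal curriculum on which passing in time $p^\alpha$ requires attending at least
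    \[
      c' s^{\log \gamma / \log r} \text{ classes on at least } c' \log s \text{ levels.}
    \]
    \item Let $r = \gamma = 2$ and $2 \le \tau \le s/C$. Every $\tau$-compatible curriculum can be passed in polynomial time with at most
    \[
      C \frac{s}{\tau} \text{ classes on at most } \frac{\log s}{\lfloor \log \tau \rfloor} \text{ levels.}
    \]
    On some ideal, $\tau$-compatible curriculum, passing in time $p^{c\tau}$ requires attending at least
    \[
      c \frac{s}{\tau} \text{ classes on at least } \left\lfloor \frac{\log s - 1}{\log \tau + C} \right\rfloor \text{ levels.}
    \]
  \end{enumerate}
\end{corollary}

See Appendix \ref{appendix:cost} for the proof. By the first part, no polynomial time student improves the exponent in the node count of \cite[Lemma 3.7]{Welper23}, or the logarithmic depth. The second part gives the exact order of the savings if entire levels are compatible.

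\begin{remark}
  These bounds concern the use of a given curriculum. No such bound can hold against all teachers, since a teacher who is free to pose other problems can disclose a solution $x$ through the right hand sides $Ae_j$, $j \in \supp(x)$.
\end{remark}

\subsection{Construction Idea}

We encode a satisfying assignment of a formula by $K$ labels in $[p]$. Each label $a$ is stored twice, as the unit vector $e_a$ in two \emph{twin} blocks of $x$, and $A$ measures the difference of these blocks. The two blocks belong to nodes $u$ and $u'$ that are not siblings. At these nodes, each of the $p$ labels has its own column, so that they say nothing about $a$. Their parents keep only the correct column. In the rows of the difference, the student then sees the following.
\begin{center}
  \begin{tikzpicture}[level distance=1.2cm,
      level 1/.style={sibling distance=4.5cm},
      level 2/.style={sibling distance=2.2cm}]
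    \node {$e_a - e_a = 0$}
      child {node {$+e_a$}
        child {node {$\cdots$}}
        child {node {$u$: all labels}}
      }
      child {node {$-e_a$}
        child {node {$\cdots$}}
        child {node {$u'$: all labels}}
      };
  \end{tikzpicture}
\end{center}
The label is visible in the middle classes and cancels in all later ones, although it remains part of their solutions. A student who misses the middle classes must solve the formula herself.

To obtain $\tau$-compatibility, we append an expander matrix. Its measurements do not cancel, but they carry only $O(\tau \log p \, \log(K/\tau))$ bits. For $K \ge C\tau$ this is a small fraction of the $K \log p$ hidden bits, and a reduction can try all their values.

\section{Conclusion}

Hierarchical training for $\ell_0$-minimization can be necessary for computational reasons. A student may jump as far as the null space property of a level reaches. In the worst case, a slightly longer jump costs as much as exhaustive search, no matter how many later classes she attends. Some questions remain:
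\begin{itemize}
  \item The transition is located up to a constant factor in $r^{h+1}/\tau$, which depends on the constants in (ETH). We do not know where the exponent of exhaustive search first appears.
  \item Our trees hide information by exact cancellations. It is open whether natural random trees behave in the same way.
  \item Non-uniformity enters through the averaging over formulas. Perhaps the uniform hypothesis suffices.
\end{itemize}

\appendix

\section{Details and Proofs}

\subsection{Skipping Classes: Theorem \ref{th:skip}}
\label{appendix:skip}

\begin{proof}

Let $J$ be the level of height $\ell'$ and $i$ a node of height $\ell$. Repeated use of \ref{item:C2} gives $X_i = X_J W$, where $W$ has $k$-sparse columns with $k = r^{\ell - \ell'} \le r^{h+1}$.

Assume by induction that $A \tilde X_J = AX_J$ and that $\tilde X_J$ has $r^{\ell'}$-sparse columns. Then the columns of $W$ are admissible choices for $w$, and any admissible choice yields $A \tilde X_i = AX_i$ with $r^\ell$-sparse columns. Hence the student passes. Since $X_J$ has at most $p^3$ columns, each search involves at most $p^{3k}$ supports. The whole tree has at most $2p^3$ columns, which proves the first part.

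For the second part, assume by induction that $\tilde X_J = X_J$. Since $AX_J$ has the NSP of order $\tau \ge k$, $\ell_1$-minimization returns the columns of $W$. Thus $\tilde X_i = X_i$.

\end{proof}

\subsection{Encoding of One Formula}
\label{appendix:puzzle}

Let $p = 2^\beta$, let $K$ be an integer with $\tau \le K \le p/2$ and set
\[
  N := \lfloor K \beta / 3 \rfloor.
\]
Let $\varphi$ be a formula of size $N$. A clause whose literals have values $\lambda_1, \lambda_2, \lambda_3 \in \{0,1\}$ is satisfied if and only if $\lambda_1 + \lambda_2 + \lambda_3 = 1 + \xi + \xi'$ for some $\xi, \xi' \in \{0,1\}$. With two new variables per clause, and unused variables for padding, we obtain an integer system $My = f$ whose solutions $y \in \{0,1\}^{K\beta}$ restrict exactly to the satisfying assignments of $\varphi$. The rows of $M$ have $\ell_1$-norm at most $5$.

Let $H \in \{0,1\}^{\beta \times p}$ contain all binary words of length $\beta$ as columns. Let $E$ be the matrix of Lemma \ref{lemma:expander} with $2Kp$ columns, chosen independently of $\varphi$. For
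\[
  x = (x_1, \dots, x_K, x_1', \dots, x_K'), \qquad x_l, x_l' \in \real^p,
\]
we consider the equations
\begin{align}
  \one^T x_l = \one^T x_l' & = 1, \qquad l \in [K], \label{eq:sum} \\
  x_l - x_l' & = 0, \qquad l \in [K], \label{eq:twin} \\
  M (Hx_1, \dots, Hx_K) & = f, \label{eq:formula} \\
  Ex & = \sigma, \label{eq:expander}
\end{align}
and abbreviate them by $B_\varphi x = b_{\varphi, \sigma}$. We call the blocks $x_l$ and $x_l'$ \emph{twins}. The entries of $B_\varphi$ are integers of absolute value at most $5$.

For every satisfiable $\varphi$, fix one solution $y$, split it into words $He_{a_1}, \dots, He_{a_K}$ and define the \emph{planted vector} $x^\varphi$ by $x_l = x_l' = e_{a_l}$. It solves the system with $\sigma = Ex^\varphi$.

\begin{lemma} \label{lemma:puzzle}
  The system has the following properties.
  \begin{enumerate}
    \item \label{item:kernel} $B_\varphi$ has the NSP of order $\tau$. In its kernel, all blocks have sum zero and twins are equal.
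    \item \label{item:decode} From a solution of \eqref{eq:sum} and \eqref{eq:formula} with one non-zero entry per block, one can read off a satisfying assignment of $\varphi$.
    \item \label{item:minimal} If $x$ has at most one non-zero entry per block, or is supported in a single block, it is an $\ell_0$-minimizer for $B_\varphi$.
    \item \label{item:count} All vectors $Ex^\varphi$ are contained in a set $\Sigma$, independent of $\varphi$, with
    \[
      \log |\Sigma| \le C \tau \beta \log \frac{3eK}{\tau}.
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}

\begin{enumerate}
  \item We have $\ker B_\varphi \subset \ker E$. The remaining claims are the homogeneous versions of \eqref{eq:sum} and \eqref{eq:twin}.

  \item By \eqref{eq:sum} each $x_l$ is a unit vector. Thus $y = (Hx_1, \dots, Hx_K)$ is binary and satisfies $My = f$.

  \item Let $B_\varphi \tilde x = B_\varphi x$. In the first case, every non-zero block of $x$ has a non-zero sum, so that the same block of $\tilde x$ is non-zero. In the second case, let $z$ be the non-zero block. Then $\tilde x_l - \tilde x_l' = \pm z$ for some $l$ and hence $\|\tilde x\|_0 \ge \|z\|_0$.

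  \item Since $2Kp \le p^2$, there is an integer $\Lambda \le C \beta$ such that $E$ has at most $\tau \Lambda$ rows and at most $\Lambda$ ones per column. Thus $Ex^\varphi$ has non-negative integer entries with sum at most $2K\Lambda$. The number of such vectors is at most
  \[
    \binom{(2K + \tau) \Lambda}{\tau \Lambda} \le \left( \frac{3eK}{\tau} \right)^{\tau \Lambda}.
  \]
\end{enumerate}

\end{proof}

\subsection{Construction of the Curricula}
\label{appendix:tree}

\subsubsection{One \texorpdfstring{$r$}{r}-ary Tree}

Consider a complete $r$-ary tree of depth $L$ with ordered children. A \emph{seat} is a node that is not a first child, so that in particular the root is a seat. There are $s = r^L$ seats, and $r^\ell - 1$ of them lie strictly below a given node of height $\ell$. For a node $i$, let $\pi(i)$ be the nearest seat at or above $i$. The map $\pi$ is injective on each level because $i$ is reached from $\pi(i)$ through first children only.

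A \emph{team} is a set $\team$ of $2K$ seats, split into $K$ pairs of twins, such that
\begin{enumerate}[label=(T\arabic*)]
  \item \label{item:T1} no seat of $\team$ is a proper ancestor of another one,
  \item \label{item:T2} twins are not siblings.
\end{enumerate}
Its \emph{key set} $\key(\team)$ consists of the nodes that are proper ancestors of some, but not all, seats of $\team$.

Suppose that we are given disjoint teams and a satisfiable formula $\varphi$ of size $N$ for each of them. Every seat $j$ receives a block of $p$ coordinates, with unit vectors $e_{j,a}$, and a label $a_j \in [p]$. The matrix $A$ is block diagonal:
\begin{itemize}
  \item On the blocks of a team it acts as $B_\varphi$, with twin seats identified with twin blocks. The labels are those of the planted vector, so that $\sum_{j \in \team} e_{j, a_j} = x^\varphi$.
  \item On the block of any other seat $j$ it is the identity, and $a_j = 1$.
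\end{itemize}
Finally, we define the $p$ columns of $X_i$ by
\begin{equation} \label{eq:X}
  X_i e_a := e_{\pi(i), a} + \sum_{j \text{ seat strictly below } i} e_{j, a_j}, \qquad a \in [p].
\end{equation}

\begin{lemma} \label{lemma:ideal}
  These matrices form an ideal, $\tau$-compatible curriculum with $\gamma = r$.
\end{lemma}

\begin{proof}

Properties \ref{item:I1} and \ref{item:I2} hold by construction, and the latter includes the condition on the leaves. If $j_1, \dots, j_r$ are the children of $i$, then $\pi(j_1) = \pi(i)$ and $\pi(j_\nu) = j_\nu$ for $\nu \ge 2$. Therefore
\[
  X_i e_a = X_{j_1} e_a + \sum_{\nu = 2}^r X_{j_\nu} e_{a_{j_\nu}},
\]
which is \ref{item:C2}.

\emph{Compatibility.} Let $J$ be a set of nodes on one level and assume that
\[
  v = \sum_{j \in J} X_j z_j \in \ker A.
\]
The seats $\pi(j)$ are distinct and lie on or above this level, so that $z_j$ is the block of $v$ at $\pi(j)$. By Lemma \ref{lemma:puzzle}, Item \ref{item:kernel}, all blocks of a vector in $\ker A$ have sum zero. Hence $\one^T z_j = 0$ and the sums in \eqref{eq:X} drop out. Thus, $v$ consists of the blocks $z_j$ and is zero elsewhere. Since $A$ has the NSP of order $\tau$ by Lemma \ref{lemma:block}, so does $AX_J$.

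\emph{Rank.} Now let $J$ be a single node or the set of children of one node. By \ref{item:T1} and \ref{item:T2}, no two of the seats $\pi(j)$, $j \in J$, are twins. If $\pi(j)$ belongs to a team, its twin block in $v$ is therefore zero, and so $z_j = 0$. Otherwise, $A$ is the identity on this block and again $z_j = 0$. This proves \ref{item:I3}.

\emph{Minimizers.} It suffices to consider $X_i z$ on each diagonal block of $A$ separately. For the identity blocks there is nothing to show. If a team contains $\pi(i)$, by \ref{item:T1} it has no seat strictly below $i$, so that on this team $X_i z$ is supported in a single block. On all other teams it has at most one non-zero entry per block. Hence \ref{item:I4} follows from Lemma \ref{lemma:puzzle}, Item \ref{item:minimal}.

\end{proof}

\subsubsection{Direct Sums}

We return to the $\gamma$-ary tree. A \emph{design} is a list of at most $p$ complete $r$-ary subtrees of depth $L$ with root $0$ that together cover all nodes. Repetitions are allowed. Each member $\omega$ of the list has its own family of disjoint teams, all with the same $K$. In total, a design has at most $ps \le p^2$ teams.

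After assigning formulas to the teams, each subtree has matrices $A^\omega$ and $X_i^\omega$ as above, on its own coordinates. We let $A$ be block diagonal with blocks $A^\omega$ and let $X_i$ consist of the columns of $X_i^\omega$ for all subtrees $\omega$ that contain $i$. Then $X_i$ has between $p$ and $p^2$ columns.

Up to the order of columns, every matrix $AX_J$ is block diagonal, with blocks $A^\omega X^\omega_{J \cap \omega}$. Full column rank and $\ell_0$-minimality can be checked block by block, and so can the NSP by Lemma \ref{lemma:block}. Thus, by Lemma \ref{lemma:ideal}, the result is an ideal, $\tau$-compatible curriculum.

\subsection{Key Sets Cannot Be Avoided}

\begin{lemma} \label{lemma:key}
  Assume (ETH). There are $c_0, C_0 > 0$ such that for every design with $K \ge C_0 \tau$, the formulas can be assigned so that passing in time $T = p^{c_0 K}$ requires attending a class in the key set of every team.
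\end{lemma}

\begin{proof}

Since the $2K$ seats of a team are among $s \le p$ seats, Appendix \ref{appendix:puzzle} applies. Let $\Phi$ be the set of satisfiable formulas of size $N$. We say that a run of a student \emph{bypasses} a team $\team$ if she passes within $T$ steps and attends no class in $\key(\team)$.

Assume that the claim fails. Then, for every assignment of formulas, one of the fewer than $2p$ programs in Definition \ref{def:requires} bypasses some team with probability at least $1/p$. We construct a small circuit for satisfiability.

\emph{Averaging.} Let $\Psi \subset \Phi$ be non-empty. Choose, independently and uniformly, a formula from $\Psi$ for every team, a program, its random bits and a team $\team$. The run bypasses $\team$ with probability at least
\[
  \rho := \frac{1}{2p} \cdot \frac{1}{p} \cdot \frac{1}{p^2}.
\]
Hence, we can fix the program, its random bits, the team $\team$ and the formulas of all other teams so that the run bypasses $\team$ for at least $\rho |\Psi|$ choices $\varphi \in \Psi$ of the formula of $\team$. We call these formulas \emph{covered}.

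\emph{Simulation.} We hard-wire the fixed data into a circuit, together with the design, the matrix $E$ and the labels of all seats outside of $\team$. Its inputs are a formula $\varphi$ and a guess $\sigma \in \Sigma$ for $Ex^\varphi$. The matrix $A$ can be computed from the formulas, and the leaf matrices do not depend on any labels.

Let $i \notin \key(\team)$, which includes the root. In the columns of $X_i$ from other subtrees, the labels of $\team$ do not occur. In those from the subtree of $\team$, the sum in \eqref{eq:X} contains either no seat of $\team$ or all of them. Accordingly, the unknown labels contribute to a column of $AX_i$ either zero or
\[
  B_\varphi x^\varphi = b_{\varphi, \sigma},
\]
if the guess is correct. Thus, the circuit can compute $AX_i$ without knowing $x^\varphi$.

The circuit simulates the student for $T$ steps and rejects if she attends a class in $\key(\team)$. From her output, it takes the column that corresponds to the first root column of the subtree of $\team$. It tries to read off an assignment from the blocks of $\team$, and accepts only if this assignment satisfies $\varphi$. In particular, it never accepts an unsatisfiable formula.

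If $\varphi$ is covered and $\sigma = Ex^\varphi$, the simulation is exact and the student passes. The selected column then has sum one in each of the $s$ blocks of this subtree. Since it is $s$-sparse, it has exactly one non-zero entry in each of them. By Lemma \ref{lemma:puzzle}, Item \ref{item:decode}, the circuit accepts. Taking the disjunction over all $\sigma \in \Sigma$, we obtain a circuit of size $|\Sigma| (pT)^{O(1)}$ that accepts all covered formulas.

\emph{Covering.} We start with $\Psi = \Phi$, remove the covered formulas and repeat. Since $N \le p^2$, no formula is left after $1 + \lceil \rho^{-1} \ln |\Phi| \rceil = p^{O(1)}$ rounds. The disjunction of the resulting circuits decides satisfiability for all formulas of size $N$. By Lemma \ref{lemma:puzzle}, Item \ref{item:count}, the logarithm of its size is at most
\[
  C_1 K \beta \left( \frac{\tau}{K} \log \frac{3eK}{\tau} + \frac{1}{K} + c_0 \right)
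\]
for an absolute constant $C_1$. If $C_0$ is large and $c_0$ is small, this is less than $\delta K \beta / 4$, and moreover $N \ge K\beta/4 \ge N_0$. This contradicts (ETH).

\end{proof}

\subsection{Lower Bounds: Theorems \ref{th:gaps}, \ref{th:single}}
\label{appendix:theorems}

It remains to find designs with suitable key sets.

\begin{proof}[Proof of Theorem \ref{th:gaps}]

If $\gamma = r$, the list consists of the tree itself. Otherwise, for each of the $\gamma^L \le p$ leaves, we choose one complete $r$-ary subtree that contains it.

In each subtree, we define one team for every node $i$ of height greater than $h$. We group the $r^h$ descendants of $i$ at distance $h$ into pairs, with one left over if $r$ is odd. For each pair and each $\nu = 2, \dots, r$, we declare the $\nu$-th children of the two nodes to be twins. This gives
\[
  K = (r-1) \lfloor r^h / 2 \rfloor \ge r^{h+1} / 6
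\]
pairs of twins. All these seats lie on one level and twins have different parents, so that \ref{item:T1} and \ref{item:T2} hold. The teams are disjoint because each of their seats determines $i$ as its ancestor at distance $h+1$.

The node $i$ and its ancestors are above all seats of the team. Hence the key set is contained in the $h$-gap below $i$. Since the subtrees cover all nodes, every $h$-gap contains a key set. The result follows from Lemma \ref{lemma:key} with $C = 6C_0$ and $c = c_0/6$.

\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]

Let $\tau = 1$ and $K = \lfloor r/2 \rfloor - 1$, so that $K \ge \max\{C_0, r/4\}$ for large $r$. The list consists of $r$ copies of the tree. For copy $\nu \in [r]$, choose disjoint sets
\[
  P, Q \subset \{2, \dots, r\} \setminus \{\nu\}, \qquad |P| = |Q| = K.
\]
In this copy, we define one team for every non-leaf node $j$ that is the $\nu$-th child of its parent $i$. It consists of the children of $j$ with positions in $P$, paired as twins with the children of $i$ with positions in $Q$.

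Condition \ref{item:T1} holds because $\nu \notin Q$, and \ref{item:T2} because twins have different parents. The teams are disjoint: a seat with position in $P$ determines $j$ as its parent, and a seat with position in $Q$ determines $j$ as its sibling in position $\nu$.

The node $j$ is a proper ancestor of exactly half of the team, whereas $i$ and its ancestors are above all of it. Thus, the key set is $\{j\}$. Every node other than the leaves and the root occurs as $j$ in one of the copies, and the result follows from Lemma \ref{lemma:key}.

\end{proof}

\subsection{Cost: Corollary \ref{cor:cost}}
\label{appendix:cost}

\begin{proof}

Suppose that a student attends a class in every $h$-gap. The gaps below the nodes of height $h+1$ are disjoint, so that she attends at least $\gamma^{L-h-1}$ classes. Any $h$ consecutive levels with heights in $\{1, \dots, L-1\}$ contain a gap, so that she attends classes on at least $\lfloor (L-1)/h \rfloor$ levels.

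For the first part, apply Theorem \ref{th:gaps} with $\tau = 1$ and a fixed $h \ge 1$ for which $r^{h+1} \ge \max\{C, \alpha/c\}$, and use $\gamma^L = s^{\log \gamma / \log r}$.

For the lower bound in the second part, take the smallest $h$ with $2^{h+1} \ge C\tau$. Then $2^{h+1} < 2C\tau$, and $h < L$ if $s/\tau$ is large enough. For the upper bound, apply Theorem \ref{th:skip} with $h + 1 = \lfloor \log \tau \rfloor$. The student attends at most $L/(h+1)$ levels and at most
\[
  \sum_{k \ge 1} 2^{L - k(h+1)} \le \frac{2s}{2^{h+1}} \le \frac{4s}{\tau}
\]
classes.

\end{proof}

\section{Technical Supplements}

The following known result combines the existence of lossless expanders with the NSP of their adjacency matrices.

\begin{lemma}[{\cite{BerindeEtAl}, \cite[Chapter 13]{FoucartRauhut}}] \label{lemma:expander}
  There is an absolute constant $C$ such that for all integers $1 \le \tau \le n/2$ there is a $0/1$ matrix with $n$ columns, at most $C \tau \log n$ rows and at most $C \log n$ ones per column that has the NSP of order $\tau$.
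\end{lemma}

\begin{lemma} \label{lemma:block}
  If all diagonal blocks of a block diagonal matrix have the NSP of order $\tau$, then so does the matrix.
\end{lemma}

\begin{proof}

Let $v \ne 0$ be in the kernel and $|S| \le \tau$. The part of $v$ that belongs to a diagonal block lies in the kernel of this block and contains at most $\tau$ indices from $S$. Summing the NSP inequalities over all non-zero parts gives $\|v_S\|_1 < \|v_{\bar S}\|_1$.

\end{proof}

\end{document}
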